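# A short proof of the existence criterion for the weighted bridge penalized precision matrix estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rothman and Forzani (2014) characterized the existence of the weighted bridge penalized Gaussian likelihood precision matrix estimator in two theorems, one for the lasso penalty and one for larger bridge parameters. We prove both with a single cycle of three short implications, using no eigenvalue estimates, subgradients, or duality. The proof also shows that their two conditions are equivalent, so existence depends on the penalty only through its set of unpenalized entries.

**AMS subject classifications:** Primary 62H12; secondary 62H20.

**Keywords and phrases:** Bridge penalty, graphical lasso, positive definite completion, precision matrix.

## 1. Introduction

Write $\mathbb{R}^{p\times p}$ for the real $p$ by $p$ matrices, and $\mathbb{S}^p$, $\mathbb{S}^p_0$, and $\mathbb{S}^p_+$ for those that are symmetric, symmetric positive semidefinite, and symmetric positive definite. The transpose, trace, and determinant of $A$ are $A'$, $\mathrm{tr}(A)$, and $\det A$. Matrix entries are written with the corresponding lower case letter, and $e_1,\ldots,e_p$ is the standard basis of $\mathbb{R}^p$.

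A sample covariance matrix $S$ always belongs to $\mathbb{S}^p_0$, but it has no inverse when the variables outnumber the observations. One remedy is to estimate the precision matrix by solving

$$
\min_{\Omega\in\mathbb{S}^p_+}\{h(\Omega)-\log\det\Omega\},
\qquad
h(\Omega)=\mathrm{tr}(\Omega S)+\frac1q\sum_{i,j}w_{ij}|\omega_{ij}|^q. \tag{1}
$$

Here $q\ge 1$ is the bridge parameter and $W=\lambda M$, where $\lambda\ge0$ is a tuning parameter and $M\in\mathbb{S}^p$ has non-negative entries. If $S$ is singular and some weights vanish, then (1) may have no solution.

For $q=1$, sufficient conditions for existence were given by Banerjee, El Ghaoui and d'Aspremont (2008) and by Duchi, Gould and Koller (2008). Lauritzen and Zwiernik (2022, Section 8) allowed the weights to depend on the signs of the entries, and deduced existence from the feasibility of a dual problem. Carter (2025) obtained conditions on the tails of general separable penalties by studying sequences of eigenvalues and eigenvectors.

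The necessary and sufficient conditions for (1) are due to Rothman and Forzani (2014), who treated $q=1$ and $q\in(1,2]$ separately. For sufficiency, they used a lemma adapted from Bien and Tibshirani (2011) to keep the eigenvalues of $\Omega$ away from zero and infinity on a sublevel set. For necessity, they used the gradient or subgradient equation of the penalized objective. This note gives one proof for all $q$ that needs neither tool.

## 2. Properties of the penalized problem

### 2.1. Existence of a solution

Define

$$
\begin{aligned}
\mathcal{A}(W)&=\{\Sigma\in\mathbb{S}^p_+:\sigma_{ij}=s_{ij}\text{ whenever }w_{ij}=0\},\\
\mathcal{A}_1(W)&=\{\Sigma\in\mathbb{S}^p_+:|\sigma_{ij}-s_{ij}|\le w_{ij}\text{ for all }i,j\}.
\end{aligned}
$$

**Theorem 1.** *Let $S\in\mathbb{S}^p_0$, let $q\ge1$, and let $W\in\mathbb{S}^p$ have non-negative entries. The following are equivalent:*

*(a) problem (1) has an optimal solution;*

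*(b) $\mathcal{A}(W)$ is not empty;*

*(c) $\mathcal{A}_1(W)$ is not empty.*

The proof is in Appendix A. If $\lambda>0$, then $W$ and $M$ have the same zeros, so the equivalence of (a) and (b) for $q\in(1,2]$ is Theorem 1 of Rothman and Forzani (2014). The equivalence of (a) and (c) for $q=1$ is their Theorem 2, including the case $\lambda=0$.

Their theorems are stated for sample covariance matrices, but their arguments also apply to an indefinite $S$. This extra generality is retained.

**Remark 1.** For arbitrary $S\in\mathbb{S}^p$, (a) is equivalent to (b) when $q>1$, and to (c) when $q=1$. The two adjustments needed are given after the proof of Theorem 1.

### 2.2. The effect of the tuning parameters

Condition (b) involves neither $q$ nor the sizes of the positive weights, which gives the following.

**Corollary 1.** *Fix $S\in\mathbb{S}^p_0$ and $M$. If (1) has an optimal solution for one pair $(\lambda,q)\in(0,\infty)\times[1,\infty)$, then it has an optimal solution for every such pair.*

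From existence at some $q\in(1,2]$, Rothman and Forzani (2014) inferred existence at $q=1$ for sufficiently large $\lambda$. Corollary 1 shows that every $\lambda>0$ will do.

## 3. Discussion

Two features shorten the proof. The first is the cycle (a) ⇒ (b) ⇒ (c) ⇒ (a). Necessity is proved only for the weaker condition (b). This requires moving only unpenalized entries, so the penalty is never differentiated and its kink at $q=1$ plays no role. Sufficiency is proved only from the stronger condition (c), where one inequality covers all $q$.

The second is that we maximize the penalized likelihood itself, without the logarithm, over an unconstrained factor $X$ of $\Omega=XX'$. This function is continuous everywhere and is at most a polynomial times a Gaussian density. There is then no boundary to avoid, and no eigenvalue lemma is needed. Convexity of the objective is not used in either direction.

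The individual ingredients have precedents. Equation (2) below is the likelihood equation of covariance selection (Dempster, 1972), which Rothman and Forzani (2014, Section 2.2) read off from their subgradient equation. Comparing $\mathrm{tr}(\Omega S)$ with $\mathrm{tr}(\Omega\Sigma)$, as in (3), is also the first step of their sufficiency proofs. Shrinking $S$ toward its diagonal to obtain a point of $\mathcal{A}_1(W)$ appears in Duchi, Gould and Koller (2008, Lemma 1) and in Rothman and Forzani (2014, Corollary 1), and Lauritzen and Zwiernik (2022) construct dual feasible points similarly. We shrink toward an arbitrary member of $\mathcal{A}(W)$, which is what joins the two theorems. Factoring $\Omega$ is a standard device, used by Rothman et al. (2008) for computation.

## Appendix A: Proofs

Let $f(\Omega)=h(\Omega)-\log\det\Omega$. Note that $h$ is defined and continuous on all of $\mathbb{S}^p$.

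*Proof of Theorem 1.* **(a) ⇒ (b).** Let $\hat\Omega$ minimize $f$, and put $\hat\Sigma=\hat\Omega^{-1}\in\mathbb{S}^p_+$. Suppose that $w_{ij}=0$, and let $E=e_ie_j'+e_je_i'$. The matrix $\hat\Omega+tE$ is positive definite for $t$ near zero, and its penalty does not depend on $t$. Hence

$$
0=\frac{d}{dt}f(\hat\Omega+tE)\Big|_{t=0}
=\mathrm{tr}(ES)-\mathrm{tr}(E\hat\Sigma)=2(s_{ij}-\hat\sigma_{ij}), \tag{2}
$$

so $\hat\Sigma\in\mathcal{A}(W)$.

**(b) ⇒ (c).** Let $\Sigma\in\mathcal{A}(W)$ and $t\in(0,1)$. Since $S\in\mathbb{S}^p_0$, the matrix $(1-t)S+t\Sigma$ is positive definite. It differs from $S$ by $t(\Sigma-S)$, which vanishes wherever $W$ does. It therefore belongs to $\mathcal{A}_1(W)$ for small $t$.

**(c) ⇒ (a).** Let $\Sigma\in\mathcal{A}_1(W)$ and $c=\sum_{i,j}w_{ij}$. Bernoulli's inequality $|x|^q\ge 1+q(|x|-1)$ gives $|x|\le |x|^q/q+1$. Thus, for every $\Omega\in\mathbb{S}^p$,

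$$
\mathrm{tr}(\Omega\Sigma)\le \mathrm{tr}(\Omega S)+\sum_{i,j}w_{ij}|\omega_{ij}|\le h(\Omega)+c. \tag{3}
$$

For $X\in\mathbb{R}^{p\times p}$ with columns $x_1,\ldots,x_p$, define $L(X)=(\det X)^2e^{-h(XX')}$. By (3),

$$
0\le L(X)\le e^{c}(\det X)^2\exp\Big(-\sum_{k=1}^p x_k'\Sigma x_k\Big).
$$

The determinant is a polynomial in the entries of $X$, and the sum is a positive definite quadratic form in them, so $L(X)\to0$ as $\|X\|\to\infty$. Since $L$ is continuous and $L(I)>0$, it attains a positive maximum at some $\hat X$, and positivity forces $\det\hat X\neq0$. As $X$ ranges over the invertible matrices, $XX'$ ranges over $\mathbb{S}^p_+$ and $L(X)=e^{-f(XX')}$. Hence $\hat X\hat X'$ solves (1). □

*Proof of Remark 1.* Only (b) ⇒ (c) used $S\in\mathbb{S}^p_0$, so (a) ⇒ (b) and (c) ⇒ (a) remain valid.

Let $q>1$ and $\Sigma\in\mathcal{A}(W)$. Choose $r>0$ with $|\sigma_{ij}-s_{ij}|\le rw_{ij}$ for all $i,j$. Because $r|x|-|x|^q/q$ is bounded above, $\mathrm{tr}(\Omega\Sigma)\le h(\Omega)+c$ holds on $\mathbb{S}^p$ for some constant $c$. The argument following (3) then gives (a).

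Let $q=1$ and assume (a). Take $\hat\Omega$, $\hat\Sigma$, and $E$ as above, now with $(i,j)$ arbitrary. Adding $tE$ to $\hat\Omega$ increases the penalty by at most $2w_{ij}|t|$, so

$$
0\le f(\hat\Omega+tE)-f(\hat\Omega)\le 2t(s_{ij}-\hat\sigma_{ij})+2w_{ij}|t|+o(|t|).
$$

Dividing by $|t|$ and letting $t\to0$ from each side gives $|\hat\sigma_{ij}-s_{ij}|\le w_{ij}$. Thus $\hat\Sigma\in\mathcal{A}_1(W)$. □
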